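# Quasi-regression for heritability from summary statistics: sharp lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the variance explained linearly by $d$ SNPs can be estimated from $n$ subjects when only summary statistics are released. The model is that of Owen (2012): the SNPs are independent, their allele frequencies are known and at least $1/n$, and the phenotype is bounded and centered but otherwise arbitrary. With individual data, $n\gg d^{1/2}$ is the familiar requirement. With only the marginal regression coefficients and the phenotype values, uniform consistency over all frequencies and phenotypes is possible if and only if $n\gg d$. If the genotype counts are released too, it is possible if and only if $n\gg d^{2/3}$.

When all SNPs have the same frequency, at least $1/d$, we find the minimax mean squared error up to constants for all three kinds of data. The obstruction is that an effect of rare alleles on the phenotype's variance can imitate effects on its mean.

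## 1 Introduction

Owen (2012) estimates linear heritability by summing squared marginal coefficients and subtracting a bias term. For common alleles he bounds the variance by $O(1/n+d^2/n^3)$. He also gives a concentration of measure shortcut for the bias term, which needs no genotypes. His Proposition 2 bounds its mean squared effect by $O(d\bar\mu_4/n^2)$, where $\bar\mu_4$ is the average fourth moment of the standardized SNPs. For rare alleles $\bar\mu_4$ can be of order $n$.

The first bound is known to be loose. The right order is $1/n+d/n^2$, as Dicker (2014) and Verzelen and Gassiat (2018) found for Gaussian predictors. Kong and Valiant (2018) extend the upper bound to misspecified models.

We show that the second bound cannot be improved. The factor $\bar\mu_4$ is paid by every estimator that has the same inputs as the shortcut. Genotype counts remove part of this loss, and we find how much. The sample sizes that are necessary and sufficient for consistency, uniformly over frequencies in $[1/n,1/2]$ and bounded phenotypes, are as follows.

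| Data | Sample size |
|---|---|
| Individual genotypes and phenotypes | $n\gg d^{1/2}$ |
| Marginal coefficients, genotype counts, phenotypes | $n\gg d^{2/3}$ |
| Marginal coefficients, phenotypes | $n\gg d$ |

The last two rows are new, as far as we know. The middle row covers the usual output of an association study without covariates: slopes, ordinary standard errors, $p$-values and sample allele frequencies. Owen's exponent $2/3$ is thus sharp for such data, though for a different reason than the one that produced it.

Summary statistic estimators in current use include LD score regression (Bulik-Sullivan et al., 2015) and GWASH (Schwartzman et al., 2019). Azriel et al. (2025) give conditions for their consistency when the errors are independent of the genotypes. Gal et al. (2026) compute the bias that unmodeled heteroscedasticity causes in moment estimators. Those results concern particular estimators. Li et al. (2022) prove minimax bounds for regression from summary statistics and a reference panel, where the covariance of the SNPs is unknown. Here the genotype distribution is completely known, and the loss comes from the summaries alone.

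## 2 Notation and models

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$ for an absolute constant $C$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Minimum and maximum are $\wedge$ and $\vee$. Throughout, $n,d\ge2$.

The genotypes $g_j\sim\mathrm{Bin}(\nu,\epsilon_j)$ are independent, with $\nu=1$ for carrier coding and $\nu=2$ for allele counts. The frequencies $\epsilon_j\in[1/n,1/2]$ are known. Put
$$m_j=n\epsilon_j,\qquad \sigma_j^2=\nu\epsilon_j(1-\epsilon_j),\qquad x_j=(g_j-\nu\epsilon_j)/\sigma_j .$$
Then
$$x_j^2\le 2/\epsilon_j,\qquad \mathbb E|x_j|\lesssim\epsilon_j^{1/2},\qquad \mathbb E(x_j^4)\asymp1/\epsilon_j. \tag{1}$$

The phenotype $y$ may depend on $\boldsymbol x$ in any way, subject to $|y|\le1$ and $\mathbb E(y)=0$. With $\beta_j=\mathbb E(x_jy)$, the target is $\sigma_{\rm L}^2=\sum_j\beta_j^2\le1$. As in Owen's model, the residual is only uncorrelated with $\boldsymbol x$. From $n$ independent subjects, define
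$$\widetilde\beta_j=\frac1n\sum_ix_{ij}y_i,\qquad u_j=\sqrt n\,\widetilde\beta_j,\qquad M_j=\sum_i(g_{ij}-\nu\epsilon_j),\qquad \hat v=\frac1n\sum_iy_i^2 .$$

We consider three kinds of data.

- The ***full*** data are all the pairs $(\boldsymbol x_i,y_i)$.
- The ***coefficient*** data are $y_1,\dots,y_n$ and, for each SNP and each genotype, the sum of the phenotypes of subjects with that genotype. They determine the $\widetilde\beta_j$ and also Owen's dominance coefficients.
- The ***count*** data are the coefficient data together with the number of subjects having each genotype at each SNP.

The corresponding minimax mean squared errors for $\sigma^2_{\rm L}$, over all phenotypes, are $R_{\rm full}\le R_{\rm count}\le R_{\rm coef}\le1$. Two sums govern the results:
$$W_{\rm coef}=\sum_j\frac1{\epsilon_j}\asymp d\bar\mu_4,\qquad W_{\rm count}=\sum_j\Bigl(\frac1{\epsilon_j}\wedge n\epsilon_j\Bigr).$$

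## 3 Quasi-regression from summary statistics

Owen's bias corrected estimate and its shortcut are
$$\hat\sigma^2_{\rm BC}=\frac1{n-1}\sum_j\Bigl(u_j^2-\frac1n\sum_ix_{ij}^2y_i^2\Bigr),\qquad \hat\sigma^2_{\rm CM}=\frac1{n-1}\sum_j(u_j^2-\hat v).$$
The first proposition is essentially known from the work cited above.

**Proposition 1.** *The mean squared error of $\hat\sigma^2_{\rm BC}$ is $O(1/n+d/n^2)$. That of $\hat\sigma^2_{\rm CM}$ is $O(1/n+(W_{\rm coef}\wedge d^2)/n^2)$.*

*Proof.* The first estimate is an unbiased U-statistic with kernel $yy'\boldsymbol x^{\mathsf T}\boldsymbol x'$. Its variance is at most
$$\frac4n\mathbb E\bigl((\boldsymbol x^{\mathsf T}\beta)^2\bigr)+\frac2{n(n-1)}\mathbb E\bigl((\boldsymbol x^{\mathsf T}\boldsymbol x')^2\bigr)\le\frac4n+\frac{2d}{n(n-1)}.$$
Next, $(n-1)(\hat\sigma^2_{\rm CM}-\hat\sigma^2_{\rm BC})$ is the sample mean of $Z=(\|\boldsymbol x\|^2-d)y^2$. We have $\mathbb E(Z^2)\le2W_{\rm coef}\le2nd$ and $|\mathbb E(Z)|\le2d$. So this sample mean has second moment $O(W_{\rm coef}\wedge d^2)$. □

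Counts help for the following reason. If a rare allele has $N$ carriers, the second moment of their phenotype sum has a term proportional to $N$ from their second moment and a term proportional to $N(N-1)$ from their mean. Chance variation in $N$ separates the two. This resembles LD score regression, with the allele count in place of the LD score. It leads to $(M_j-1)u_j^2$ as an estimate of $(n-1)\beta_j^2$.

That estimate is too noisy when $u_j$ is large, so we revert to the shortcut there. Fix a smooth, compactly supported $h$ with $h(u)=u^2$ for $|u|\le3$. For a tuning parameter $L$, let $\ell_j=L/m_j$, $h_j(u)=\ell_jh(u/\sqrt{\ell_j})$ and
$$f_j(M,u;v)=u^2-uh_j'(u)+Mh_j(u)-v\bigl(1-h_j''(u)/2\bigr).$$
This equals $(M-1)u^2$ for $|u|\le3\sqrt{\ell_j}$, and $u^2-v$ for large $|u|$. Call SNP $j$ rare if $\epsilon_j\le n^{-1/2}$. Our estimate is
$$\hat\sigma^2_{\rm count}=\frac1{n-1}\Bigl(\sum_{j\text{ rare}}f_j(M_j,u_j;\hat v)+\sum_{j\text{ not rare}}(u_j^2-\hat v)\Bigr).$$

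**Proposition 2.** *Let $\epsilon_*$ be the largest frequency of a rare SNP, or $0$ if there is none. Then*
$$R_{\rm count}\lesssim\frac1n+\frac{W_{\rm count}}{n^2}+\bigl(n\epsilon_*^2\wedge n^{-1/2}\bigr).$$

*Proof.* We may assume $W_{\rm count}\le n^2$. Apply Proposition 1 to the SNPs that are not rare. Apply Lemma 1 of the appendix to the rare ones, with $W=\sum_{j\text{ rare}}m_j$. Taking $L=\sqrt n\vee(W/n)$ gives them mean squared error $O(W/n^2+n^{-1/2})$. Taking $L=n$ gives $O(W/n^2+n\epsilon_*^2)$. □

## 4 Lower bounds and minimax rates

Our examples change the odds of genotype $1$ against genotype $0$. Let
$$p_j=\Pr(g_j=1\mid g_j\le1),\qquad \xi_j=1\{g_j=1\}-\frac{p_j}{1-p_j}1\{g_j=0\}.$$
Then $\epsilon_j\le p_j\le2\epsilon_j\wedge(2/3)$, and
$$\mathbb E(\xi_j)=0,\qquad|\xi_j|\le2,\qquad\mathbb E(\xi_j^2)\le6\epsilon_j,\qquad\mathbb E(\xi_jx_j)\asymp\epsilon_j^{1/2}.$$
Reweighting the law of $g_j$ by $1+r\xi_j$ multiplies $p_j$ by $1+r$ and leaves $\Pr(g_j=2)$ unchanged. For a vector $r$ with $|r_j|\le1/2$ and $\sum_j\epsilon_jr_j^2\le1/6$, Lemma 2 provides a function $\Psi_r$ of the genotypes with
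$$|\Psi_r|\le e,\qquad\mathbb E(\Psi_r\mid g_j)=r_j\xi_j. \tag{2}$$

The bound for full data follows a standard pattern.

**Proposition 3.** *If all $\epsilon_j$ equal $\epsilon\ge1/d$, then $R_{\rm full}\gtrsim1\wedge(1/n+d/n^2)$.*

*Proof.* Let $r_j=\pm1/(3\sqrt{d\epsilon})$ and $0\le\vartheta\le1/4$. Take $y=\pm1$ with $\mathbb E(y\mid\boldsymbol x)=\vartheta\Psi_r$. Then $\sigma_{\rm L}^2=c_0\vartheta^2$, where $c_0\asymp1$ does not depend on the signs. The laws with $\vartheta=1/8$ and $\vartheta=1/8+c/\sqrt n$ have $\chi^2$ divergence $O(c^2/n)$ per subject. Le Cam's two point bound gives $R_{\rm full}\gtrsim1/n$.

Now choose the signs at random and compare with $\vartheta=0$. For independent copies $r,r'$ and $Z=\mathbb E(\Psi_r\Psi_{r'}\mid r,r')$,
$$1+\chi^2=\mathbb E\bigl((1+\vartheta^2Z)^n\bigr)\le\mathbb E\bigl(e^{n\vartheta^2Z}\bigr).$$
By Lemma 2, $Z$ has mean zero and changes by $O(1/d)$ when one sign changes. The bounded differences inequality (McDiarmid, 1989) bounds the right side by $\exp(O(n^2\vartheta^4/d))$. Take $\vartheta^2=c(1\wedge\sqrt d/n)$ with $c$ small. □

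The main construction uses a phenotype with values $-1,0,1$. Two carriers with phenotypes $1$ and $-1$ have the same count and sum as two carriers with phenotype $0$. This identity lets variance effects imitate mean effects, much as jumps imitate volatility in Jacod and Reiss (2014). We compare two priors, as in Tsybakov (2009, Section 2.7).

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. For $j$ in some set of SNPs, let $0<\delta_j\le1$ and $\delta_j\le K_j\le m_j$, with $\sum_jK_j\le2n$ and $\sum_j\epsilon_j\delta_j^2\le1$. Then*
$$nR_{\rm coef}^{1/2}\ge c\sum_j\delta_j-C\Bigl(\sum_jK_j^2\Bigr)^{1/2}. \tag{3}$$
*The same bound holds for $R_{\rm count}$ if also*
$$\sum_j\frac{\delta_j^2}{m_j(1\vee K_j)^2}\le1. \tag{4}$$

*Proof.* The phenotype will not depend on SNPs outside the set, so we ignore them.

*The phenotypes.* Fix a small absolute constant $\alpha$, and put
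$$\tau_j=\frac\alpha5\sqrt{K_j/m_j},\qquad\tau_j'=\tau_j\vee\frac{\alpha\delta_j}5 .$$
Then $\tau_j'\le\alpha/5$ and $\sum_j\epsilon_j\tau_j'^2\le3\alpha^2/25$. For $|s_j|\le\tau_j'$ and $|t_j|\le\tau_j$ we may therefore define
$$\Phi_{\pm}=1+\alpha\Psi_{s/\alpha}\pm\alpha\Psi_{t/\alpha},\qquad\Phi_0=1-\alpha\Psi_{s/\alpha}.$$
With $(\pi_-,\pi_0,\pi_+)=(1/4,1/2,1/4)$, let $\Pr(y=a\mid\boldsymbol x)=\pi_a\Phi_a$. These are probabilities for small $\alpha$. By (2), $\Pr(y=a)=\pi_a$, so $\mathbb E(y)=0$, and
$$\beta_j=\tfrac12t_j\,\mathbb E(\xi_jx_j). \tag{5}$$
Thus $t$ controls the mean of $y$, while $s$ controls its second moment.

*A surrogate model.* Given $y=a$, the genotypes have density $\Phi_a$ with respect to their population law. By (2), the product density with the same marginals is
$$Q_a=\prod_j(1+r_{aj}\xi_j),\qquad r_{\pm}=s\pm t,\quad r_0=-s.$$
For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. Hence
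$$1+\chi^2(\Phi_a\|Q_a)=\mathbb E(\Phi_a^2/Q_a)\le(1+2e\alpha)^2\prod_j(1+12\epsilon_jr_{aj}^2)=1+O(\alpha).$$
Condition on the phenotypes and apply Lemma 3 within each of the three phenotype classes. Replacing $\Phi_a$ by $Q_a$ changes the law of the count data by $O(\sqrt\alpha)$ in total variation, uniformly in $s$ and $t$. Fix $\alpha$ so that this is at most $1/8$. Constants below may depend on this $\alpha$.

*The priors.* Let $\upsilon_j$ be the uniform density on $[-\tau_j',\tau_j']\times[-\tau_j,\tau_j]$. Let $\varphi_j$ be a fixed smooth density with compact support in $(-1,1)^2$, rescaled to this rectangle. With $\bar m_j=n\Pr(g_j=1)\asymp m_j$, define an operator and its adjoint by
$$D_j=\partial_s+\frac{\partial_s^2-\partial_t^2}{\bar m_j},\qquad D_j^*=-\partial_s+\frac{\partial_s^2-\partial_t^2}{\bar m_j}.$$
Both priors make the pairs $(s_j,t_j)$ independent. The first gives them densities $\upsilon_j$, and the second gives them $\upsilon_j+\eta\delta_jD_j^*\varphi_j$. Because
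$$|D_j^*\varphi_j|\lesssim\Bigl(\frac1{\tau_j'}+\frac1{m_j\tau_j^2}\Bigr)\upsilon_j\lesssim\frac{\upsilon_j}{\delta_j},$$
these are densities for a small enough constant $\eta$.

Since $D_jt^2=-2/\bar m_j$, equation (5) shows that the prior means of $\sigma_{\rm L}^2$ differ by $\Delta\asymp\eta\sum_j\delta_j/n$. Under either prior, the variance of $\sigma_{\rm L}^2$ is $O(\sum_j\epsilon_j^2\tau_j^4)=O(\sum_jK_j^2/n^2)$.

*Closeness of the data.* In the surrogate model, reveal the phenotypes and the numbers $n_{aj}$ of subjects with $y_i=a$ and $g_{ij}\le1$. Their joint law does not depend on $(s,t)$. Given them, the SNPs are independent under either prior. Let $N_j$ and $S_j$ be the count and phenotype sum of the subjects with $g_{ij}=1$. The revealed quantities and the $S_j$ determine the coefficient data. Adding the $N_j$ determines the count data.

Lemma 4 bounds the conditional $\chi^2$ divergence between the two laws of $S_j$, or of $(N_j,S_j)$. Its imbalance $\lambda_j$ satisfies $\mathbb E(\lambda_j^2)\lesssim1/n$, because $n_{aj}\sim\mathrm{Bin}(n,\pi_a\Pr(g_j\le1))$. The Kullback–Leibler divergence is additive over SNPs and is at most $\chi^2$. So for the coefficient data it is
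$$O\Bigl(\eta^2\sum_j\delta_j^2\bigl(m_j/n+\epsilon_j^2\bigr)\Bigr)=O(\eta^2).$$
For the count data there is a further term, which is $O(\eta^2)$ by (4).

By Pinsker's inequality, a small constant $\eta$ makes the two surrogate laws differ by at most $1/4$ in total variation. The two true laws then differ by at most $1/2$. Under one of the priors, any estimate therefore misses the prior mean by at least $\Delta/2$ with probability at least $1/4$. Its worst root mean squared error plus the prior standard deviation is then at least $\Delta/4$. This is (3). □

**Theorem 1.** *Suppose that all $\epsilon_j$ equal $\epsilon$, with $(1/n)\vee(1/d)\le\epsilon\le1/2$. Then*
$$R_{\rm full}\asymp1\wedge\Bigl(\frac1n+\frac d{n^2}\Bigr),\qquad R_{\rm coef}\asymp1\wedge\Bigl(\frac1n+\frac d{n^2\epsilon}\Bigr),$$
$$R_{\rm count}\asymp1\wedge\biggl(\frac1n+\min\Bigl\{\frac d{n^2\epsilon},\ \frac{d\epsilon}n+\bigl(n\epsilon^2\wedge n^{-1/2}\bigr)\Bigr\}\biggr).$$

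*Proof.* Propositions 1 and 2 give the upper bounds. Proposition 3 gives the lower bound for $R_{\rm full}$, and hence the term $1/n$ in all three. We use Proposition 4 twice for the rest.

*Many small effects.* This step allows unequal frequencies. Let $w_j=1/\epsilon_j$ for coefficient data and $w_j=(1/\epsilon_j)\wedge m_j$ for count data. Put $W=\sum_jw_j$, $w_*=\max_jw_j$ and
$$\delta_j=K_j=\frac{w_j}{\sqrt W\vee(W/n)\vee w_*}.$$
The hypotheses of Proposition 4 hold because $\epsilon_jw_j\le1$ and, for count data, $w_j\le m_j$. Here
$$\Gamma=\sum_j\delta_j=\sqrt W\wedge n\wedge(W/w_*),\qquad\sum_jK_j^2\le\Gamma .$$
So the risk $R$ for the data in question satisfies
$$R\gtrsim\Gamma^2/n^2\quad\text{once }\Gamma\text{ exceeds an absolute constant.} \tag{6}$$
With equal frequencies, $w_*\le1/\epsilon\le d$, so $\Gamma=\sqrt W\wedge n$. If $\Gamma$ is bounded, then $\Gamma^2/n^2\lesssim1/n$. In either case $R\gtrsim1\wedge(W/n^2)$. This settles $R_{\rm coef}$, and also $R_{\rm count}$ when $\epsilon\ge n^{-1/2}$.

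*Fewer large effects.* Let $\epsilon<n^{-1/2}$ and $m=n\epsilon$. It remains to show that
$$R_{\rm count}\gtrsim\frac d{n^2\epsilon}\wedge n\epsilon^2\wedge n^{-1/2}. \tag{7}$$
If $m$ is bounded, then $n\epsilon^2\lesssim1/n$, so assume that $m$ is large. Put $K=m\wedge(\sqrt n/m)$. Use $k=d\wedge\lceil n/K\rceil$ SNPs, with $K_j=K$ and $\delta_j=K\sqrt{m/k}$.

We have $1\le K\le m$, $kK\le2n$ and $K^2m\le1/\epsilon\le k$. These give all the hypotheses of Proposition 4, with equality in (4). The right side of (3) is $K\sqrt k(c\sqrt m-C)$, so $R_{\rm count}\gtrsim kK^2m/n^2$. If $K=m$, this is at least $n\epsilon^2$. If $K=\sqrt n/m$, it equals $k/(nm)\ge(d/(n^2\epsilon))\wedge n^{-1/2}$. This proves (7). □

**Theorem 2.** *Allow any frequencies in $[1/n,1/2]$. Along any sequence of problems with $n\to\infty$,*
$$R_{\rm coef}\to0\iff W_{\rm coef}=o(n^2),\qquad R_{\rm count}\to0\iff W_{\rm count}=o(n^2).$$
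*For given $n$ and $d$, the suprema over frequencies satisfy*
$$\sup R_{\rm full}\asymp1\wedge\Bigl(\frac1n+\frac d{n^2}\Bigr),\qquad\sup R_{\rm coef}\asymp1\wedge\Bigl(\frac1n+\frac{d^2}{n^2}\Bigr),$$
$$\sup R_{\rm count}\asymp1\wedge\biggl(\frac1n+\min\Bigl\{\frac{d^2}{n^2},\ \frac1{\sqrt n}+\frac d{n^{3/2}}\Bigr\}\biggr).$$

*Proof.* Propositions 1 and 2 give sufficiency and the upper bounds, using $W_{\rm count}\le d\sqrt n$. If $W\ge c'n^2$ along a subsequence, then $w_*\le n$ gives $\Gamma\ge(c'\wedge1)n$. By (6), the risk stays away from zero.

The lower bounds on the suprema come from Theorem 1. For full and coefficient data take $\epsilon=(1/n)\vee(1/d)$. For count data we may assume $n\ge4$. Take $\epsilon=1/d$ if $d\le n^{3/4}$, take $\epsilon=n^{-3/4}$ if $n^{3/4}<d\le n$, and take $\epsilon=n^{-1/2}$ if $d>n$. □

Owen's condition $d\bar\mu_4=o(n^2)$ for the shortcut is therefore necessary for every estimator based on coefficient data. With counts and $d\ge n$, the hardest alleles have frequency near $n^{-1/2}$. Rarer alleles are easier, because their counts vary more in relative terms.

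Releasing the single number $\sum_i\|\boldsymbol x_i\|^2y_i^2$ would make $\hat\sigma^2_{\rm BC}$ computable and restore the full data rate. For a phenotype with only two values, $y^2$ is affine in $y$, so the count data already determine that number. Three values is thus the fewest for which the $d^{2/3}$ lower bound can hold.

Our lower bounds use phenotypes whose variance depends on the genotypes and whose mean is not exactly linear. They do not apply to a linear model with independent errors. We have not determined the summary statistic rates for Owen's interaction model.

## Appendix

Lemma 1 supplies the upper bound for rare SNPs. The other three lemmas are used in the lower bounds.

**Lemma 1.** *Suppose that $m_*=\max_jm_j\le\sqrt n$. Let $W=\sum_jm_j$ and $\sqrt n\vee(W/n)\le L\le n$. Then*
$$\mathbb E\Bigl(\Bigl(\sum_jf_j(M_j,u_j;\hat v)-(n-1)\sigma_{\rm L}^2\Bigr)^2\Bigr)\lesssim\mathcal B:=W+n(L\wedge m_*^2)+n^2/L .$$

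*Proof.* Let $(\boldsymbol x,y)$ be the last subject, and write
$$M_j=M_j^-+\sigma_jx_j,\qquad u_j=u_j^-+x_jy/\sqrt n .$$
By (1), $|x_j|/\sqrt n\le\sqrt2$. Also $|\sigma_jx_j|\le2$ and $\ell_j\ge1$. Put $b_j=1+n\beta_j^2$ and $V=\sum_jm_jb_j$. Then $V\le W+nm_*$, so $V\le2nL$ and $V\le\mathcal B$. The fourth moment formula for sums of bounded independent terms gives $\|u_j^-\|_4\lesssim\sqrt{b_j}$ and $\|M_j^-\|_4\lesssim\sqrt{m_j}$.

Let $I_j=1\{|u_j^-|>\sqrt{\ell_j}\}$ and $P_j=\mathbb E(I_j)$. If $I_j=0$, then $h_j(u)=u^2$ for all $u$ within $\sqrt2$ of $u_j^-$. By Chebyshev's inequality,
$$P_j\lesssim m_jb_j/L,\qquad\sum_jP_jb_j\le\sum_jP_j+n\lesssim n. \tag{8}$$
The cutoff satisfies
$$|h_j|\lesssim u^2\wedge\ell_j,\quad|h_j'|\lesssim|u|,\quad|h_j'''|\lesssim\ell_j^{-1/2},\quad|h_j''|+|uh_j'''|+|h_j''''|\lesssim1 .$$
Since $n\beta_j^2\lesssim m_j$ by (1),
$$\sum_jm_j\mathbb E\bigl(h_j(u_j^-)^2\bigr)\lesssim\sum_jm_j\bigl(1+n\beta_j^2(m_j\wedge\ell_j)\bigr)\le\mathcal B. \tag{9}$$
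For a fixed $v\in[0,1]$, let $F_v=\sum_jf_j(M_j,u_j;v)$.

*Variance.* Define
$$H(t)=\sum_j\Bigl(f_j\bigl(M_j^-+\sigma_jx_j,\ u_j^-+tx_j/\sqrt n;\ v\bigr)-f_j(M_j^-,u_j^-;v)\Bigr).$$
The Efron–Stein (1981) inequality gives $\mathrm{Var}(F_v)\le n\mathbb E(H(y)^2)$. We remove the dependence between $y$ and $\boldsymbol x$ by using
$$H(y)^2\le2H(0)^2+2\int_{-1}^1H'(t)^2\,dt .$$
Since $H(0)=\sum_j\sigma_jx_jh_j(u_j^-)$, equation (9) gives $n\mathbb E(H(0)^2)\lesssim\mathcal B$.

For fixed $t$, $\sqrt nH'(t)=\sum_jx_j\partial_uf_j$, with each derivative evaluated at the shifted arguments. Given the other subjects, the summands are independent. We have $|\partial_uf_j|\lesssim(1+|M|)(1+|u|)$, so the expected conditional variance is $O(V)$.

Let $e_j$ be the conditional mean of summand $j$. From $\mathbb E(x_j)=0$, $|\partial_M\partial_uf_j|\lesssim|u|$ and $|\partial_u^2f_j|\lesssim1+|M|$, we get
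$$|e_j|\lesssim B_j:=\sigma_j(1+|u_j^-|)+(1+|M_j^-|)/\sqrt n .$$
If $I_j=0$, then $f_j=(M-1)u^2$ at the relevant arguments. Using $\sigma_j\mathbb E(x_j^3)=1-2\epsilon_j$, we find that $e_j$ then equals
$$e_j^0=2\sigma_ju_j^-+2t(M_j^--2\epsilon_j)/\sqrt n .$$
Also $|e_j^0|\lesssim B_j$ always. So $|\sum_je_j|\lesssim|\sum_je_j^0|+\sum_jI_jB_j$.

By Minkowski's inequality over subjects, $\|\sum_j\sigma_ju_j^-\|_2^2\le n\sum_j\sigma_j^2\lesssim W$. Moreover $\|\sum_jM_j^-\|_2^2\lesssim W$ and $\sum_j\epsilon_j=W/n\le\sqrt W$. Hence $\|\sum_je_j^0\|_2^2\lesssim W$. Finally,
$$\sum_j\|I_jB_j\|_2\le\sum_j\frac{\|u_j^-\|_4\|B_j\|_4}{\sqrt{\ell_j}}\lesssim\frac V{\sqrt{nL}}\lesssim\sqrt V .$$
Thus $\mathrm{Var}(F_v)\lesssim\mathcal B$ for every $v\in[0,1]$.

*Bias.* Now take $v=\mathbb E(y^2)$. Put $v_j=\mathbb E(x_j^2y^2)$, $c_{1j}=\mathbb E(h_j'(u_j^-))$ and $c_{2j}=\mathbb E(h_j''(u_j^-))/2$. By symmetry among subjects,
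$$\mathbb E(u_jh_j'(u_j))=\sqrt n\,\mathbb E(x_jyh_j'(u_j)),\qquad\mathbb E(M_jh_j(u_j))=n\sigma_j\mathbb E(x_jh_j(u_j)).$$
Expand about $u_j^-$, which is independent of $(\boldsymbol x,y)$. The remainders involve $h_j'''$, which is $O(I_j/\sqrt{\ell_j})$ on the relevant interval. By (1), the following hold with errors $O(P_j/\sqrt L)$:
$$\begin{aligned}
\mathbb E(u_jh_j'(u_j))&\approx\sqrt n\,\beta_jc_{1j}+2v_jc_{2j},\\
\mathbb E(M_jh_j(u_j))&\approx\sqrt n\,\sigma_j\mathbb E(x_j^2y)c_{1j}+\sigma_j\mathbb E(x_j^3y^2)c_{2j},\\
\mathbb E(h_j''(u_j))&\approx2c_{2j}.
\end{aligned}$$
Let $\rho_j=\sigma_jx_j^2-x_j=x_j(g_j-1-\nu\epsilon_j)$. Checking each genotype shows that $\mathbb E(\rho_j^2)+\mathbb E|x_j\rho_j|\lesssim\epsilon_j$. Since $\mathbb E(u_j^2)=(n-1)\beta_j^2+v_j$,
$$\mathbb E(f_j)-(n-1)\beta_j^2=(v_j-v)(1-c_{2j})+\sqrt n\,c_{1j}\mathbb E(\rho_jy)+c_{2j}\mathbb E(x_j\rho_jy^2)+O(P_j/\sqrt L).$$

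We sum each term over $j$ and square it. The first sum is $\mathbb E(y^2\sum_j(1-c_{2j})(x_j^2-1))$, where $|1-c_{2j}|\lesssim P_j$. By Cauchy–Schwarz, independence of the SNPs and (8), its square is
$$O\Bigl(\sum_jP_j^2/\epsilon_j\Bigr)=O\Bigl(\frac nL\sum_jP_jb_j\Bigr)=O(n^2/L).$$
The second is treated in the same way, using $\mathbb E(y)=0$ to center $\rho_j$, and gives $O(n\sum_j\epsilon_jb_j)=O(V)$. The third gives $O(W^2/n^2)=O(W)$. The fourth gives $O(n^2/L)$.

*Estimating $v$.* We have $F_{\hat v}-F_v=(v-\hat v)J$, where $J=F_0-F_1=\sum_j(1-h_j''(u_j)/2)$. By (8), $|\mathbb E(J)|\lesssim n$, and the variance bound gives $\mathrm{Var}(J)\lesssim\mathcal B$. Since $|v-\hat v|\le1$,
$$\mathbb E\bigl((F_{\hat v}-F_v)^2\bigr)\le2\mathbb E(J)^2/n+2\mathrm{Var}(J)\lesssim\mathcal B .\qquad\square$$

The next lemma adapts the complex product of Salem and Zygmund (1947). The added real terms keep it bounded when alleles are rare.

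**Lemma 2.** *For $|r_j|\le1/2$ and $\sum_j\epsilon_jr_j^2\le1/6$, let*
$$\Psi_r=\mathrm{Im}\prod_j\zeta_j,\qquad\zeta_j=1+\mathrm i\,r_j\xi_j-r_j^2\bigl(\xi_j^2-\mathbb E(\xi_j^2)\bigr).$$
*Then (2) holds and $\Psi_{-r}=-\Psi_r$. If $r$ and $r'$ are two such vectors with $\epsilon_j(r_j^2+r_j'^2)\lesssim1/d$ for all $j$, then changing the sign of one coordinate changes $\mathbb E(\Psi_r\Psi_{r'})$ by $O(1/d)$.*

*Proof.* For real $|z|\le1$, $|1+\mathrm iz-z^2|^2=1-z^2+z^4\le1$. So $|\zeta_j|\le1+6\epsilon_jr_j^2$ and $|\Psi_r|\le e$. Since $\mathbb E(\zeta_j)=1$, we have $\mathbb E(\Psi_r\mid g_j)=\mathrm{Im}\,\zeta_j=r_j\xi_j$. Negating $r$ conjugates every factor. Finally,
$$\mathbb E(\Psi_r\Psi_{r'})=\tfrac12\mathrm{Re}\Bigl(\prod_j\mathbb E(\zeta_j\bar\zeta_j')-\prod_j\mathbb E(\zeta_j\zeta_j')\Bigr).$$
Every factor here is $1+O(1/d)$, because $\mathbb E|\zeta_j-1|^2\le12\epsilon_jr_j^2$, and likewise for $\zeta_j'$. □

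Lemma 3 shows that marginal histograms cannot accumulate evidence of weak dependence, however large the sample. The projection bound in its proof is of the type used by Dembo et al. (2001).

**Lemma 3.** *Let $Q$ be a product distribution with full support on a finite product set, and let $P$ have the same one dimensional marginals. From $n$ independent draws, record only the histogram of each coordinate. The laws of this record under $P$ and $Q$ differ in total variation by at most $2e\,\chi^2(P\|Q)^{1/2}$.*

*Proof.* Write $dP/dQ=1+\psi$ and $\gamma=\|\psi\|_2$, with norms taken under $Q$. We may assume $e\gamma\le1/2$. Equality of the marginals means that every ANOVA term of $\psi$ involves at least two coordinates.

Arrange the draws $X_1,\dots,X_n$ as rows of an array. Under $Q$, conditional expectation given the histograms is the operator $\Pi$ that averages over independent permutations of the entries within each column. The likelihood ratio of the histograms is therefore
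$$\Pi\prod_{i=1}^n(1+\psi(X_i))=1+\sum_{k=1}^n\binom nk\Pi T_k,\qquad T_k=\prod_{i=1}^k\psi(X_i).$$

The ANOVA terms $T_{k,B}$ of $T_k$ are indexed by sets $B$ of at least $2k$ cells in the first $k$ rows. A random permutation $\pi$ of the kind above sends $B$ into the first $k$ rows with probability at most $(k/n)^{|B|}\le(k/n)^{2k}$. In $\langle T_k,T_k\circ\pi\rangle$, the term $T_{k,B}$ pairs only with $T_{k,\pi B}$. The pair contributes at most $(\|T_{k,B}\|_2^2+\|T_{k,\pi B}\|_2^2)/2$, and only when both sets lie in the first $k$ rows. Averaging over $\pi$ gives
$$\|\Pi T_k\|_2^2=\mathbb E_\pi\langle T_k,T_k\circ\pi\rangle\le(k/n)^{2k}\gamma^{2k}.$$
Since $\binom nk(k/n)^k\le e^k$, the likelihood ratio is within $\sum_{k\ge1}(e\gamma)^k\le2e\gamma$ of $1$ in $L^2$. □

Lemma 4 concerns one SNP in the surrogate model of Proposition 4, so we drop the subscript $j$. Given integers $0\le n_a\le n$, let $C_a\sim\mathrm{Bin}(n_a,p_a)$ be independent, where
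$$p_\pm=p(1+s\pm t),\qquad p_0=p(1-s).$$
Let $N=C_-+C_0+C_+$ and $S=C_+-C_-$. The imbalance is
$$\lambda=\frac1n+\max_a\Bigl|\frac{n_a}{n\pi_a\Pr(g\le1)}-1\Bigr|.$$

**Lemma 4.** *Let $0<\tau\le\tau'\le1/8$, and suppose that $\upsilon+\gamma D^*\varphi\ge0$. Compare the mixture over this density with the mixture over $\upsilon$. The $\chi^2$ divergence for $S$ is $O(\gamma^2(m\lambda^2+\epsilon^2))$. The divergence for $(N,S)$ is*
$$O\Bigl(\gamma^2\Bigl(m\lambda^2+\epsilon^2+\frac1{m(1\vee m\tau^2)^2}\Bigr)\Bigr).$$

*Proof.* Put $q_a=1-p_a$, so that $p_aq_a\asymp\epsilon$. With $\omega_a=wz^a$, the generating function of $(N,S)$ is
$$G=\prod_a(q_a+p_a\omega_a)^{n_a}.$$
That of $S$ is obtained by setting $w=1$, and everything below applies to both cases. For a Laurent polynomial $F$ with coefficients $F_k$, let $\|F\|^2=\sum_kF_k^2/\bar G_k$, where $\bar G=\int\upsilon G$ and integrals are over $(s,t)$. After integration by parts, the divergence is $\gamma^2\|\int\varphi\,DG\|^2$.

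*Sizes of derivatives.* Define $A_a=(\omega_a-1)/(q_a+p_a\omega_a)$. For a multi-index $\kappa$ with $\kappa_a\le n_a$,
$$\partial_{p_a}(GA^\kappa)=(n_a-\kappa_a)A_aGA^\kappa. \tag{10}$$
Write each $C_a$ as a sum of Bernoulli variables $\iota$. Choose $\kappa_a$ of them for each $a$, and multiply the quantities $(\iota-p_a)/(p_aq_a)$ over those chosen. Let $Z_\kappa$ be the average of this product over all choices. Then $GA^\kappa=\mathbb E(Z_\kappa w^Nz^S)$, and distinct choices give orthogonal products.

For a weight $\psi(s,t)$, the quantity $\|\int\psi GA^\kappa\|$ is the $L^2$ norm of the conditional expectation of $Z_\kappa\psi/\upsilon$ given the data, when $(s,t)\sim\upsilon$. Hence
$$\Bigl\|\int\psi GA^\kappa\Bigr\|^2\le\sup\Bigl(\frac{\psi^2}{\upsilon^2}\prod_a\binom{n_a}{\kappa_a}^{-1}(p_aq_a)^{-\kappa_a}\Bigr). \tag{11}$$
Equations (10) and (11) show that first and second derivatives of $G$ in $(s,t)$, integrated against $\varphi$, have norms $O(\sqrt m)$ and $O(m)$. Thus $\|\int\varphi\,DG\|\lesssim\sqrt m$ always, which proves the lemma if $\lambda>1/100$.

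Assume now that $\lambda\le1/100$, so that $18\le n_a\asymp n$. For a polynomial $P$ in the $A_a$, whose coefficients may depend on $(s,t)$, write $[P]=\|\int\varphi GP\|$. By (11), a monomial of degree $k\le7$ with coefficient bounded by $B$ has
$$[P]\lesssim Bm^{-k/2}. \tag{12}$$

Let $X=A_+-A_-$ and $Y=A_++A_--2A_0$. For bounded $k$ we have $p(n_a-k)=\bar m\pi_a(1+O(\lambda))$. So (10) gives
$$DG=\frac{\bar m}4G\Bigl(Y+\frac{Y^2-X^2}4+E_1\Bigr), \tag{13}$$
where $E_1$ has terms of degrees $1$ and $2$ with coefficients $O(\lambda)$.

Likewise, for $|\kappa|\le3$, $\partial_t^2(GA^\kappa)$ is $(\bar m/4)^2GA^\kappa$ times the sum of $X^2$ and a quadratic form with coefficients $O(\lambda)$. Move $\partial_t^2$ onto $\varphi$ by parts, and use $|\partial_t^2\varphi|\lesssim\upsilon/\tau^2$ in (11). Taking the better of the resulting bound and (12) gives
$$[X^2A^\kappa]\lesssim m^{-1-|\kappa|/2}\Bigl(\lambda+\frac1{1\vee m\tau^2}\Bigr). \tag{14}$$

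*The cancellation.* We have $\omega_a=(1+q_aA_a)/(1-p_aA_a)$. The identity $\omega_+\omega_-=\omega_0^2$ therefore becomes
$$(1+q_+A_+)(1+q_-A_-)(1-p_0A_0)^2=(1-p_+A_+)(1-p_-A_-)(1+q_0A_0)^2 .$$
The linear part of the difference of the two sides is exactly $Y$. Expanding gives $Y+A_+A_--A_0^2=E_2$, where $E_2$ has terms of degrees $2$ to $4$ with coefficients $O(\epsilon)$. With $U=A_0+Y/4$, this reads
$$Y(1+U)=X^2/4+E_2. \tag{15}$$
The bracket in (13) is thus $E_1+E_2-A_0Y$. By (12),
$$\Bigl\|\int\varphi\,DG\Bigr\|\lesssim\lambda\sqrt m+\epsilon+m[A_0Y].$$
When $w=1$ we have $A_0=0$, which proves the claim for $S$.

For $(N,S)$, multiply (15) by $A_0(1-U+U^2)$ to get
$$A_0Y=-A_0YU^3+A_0(1-U+U^2)\bigl(X^2/4+E_2\bigr).$$
Then (12) and (14) give
$$m[A_0Y]\lesssim m^{-3/2}+m^{-1/2}\Bigl(\lambda+\epsilon+\frac1{1\vee m\tau^2}\Bigr).$$
Since $m\ge1\vee m\tau^2$, the claim for $(N,S)$ follows. □
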